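# The exact worst-case tail for visits of a reversible Markov chain to a set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite reversible Markov chain whose second largest eigenvalue is at most $\lambda\in[0,1)$, and a set of states of stationary probability $p$. For a stationary start, we determine exactly the largest possible probability of at least $k$ visits to the set in $l$ steps, whenever $k\ge pl+C$. Here $C$ is polynomial in $1/p$, $1/(1-p)$ and $1/(1-\lambda)$, and does not depend on $l$ or on the number of states. The maximum is attained by a two-state chain. Earlier work identified only its exponential rate. If $p\ne 1/2$ and $l$ is large, one can take $C=\frac12+\frac1{2(1-\lambda)}$, and this value cannot be lowered by 1. For an arbitrary start and $k=\lceil\beta pl\rceil$ with $1<\beta<1/p$ fixed, we obtain an asymptotically exact bound, smaller than Kahale's by a factor of order $\sqrt l$.

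## 1 Introduction

Let $X_1,X_2,\dots$ be an irreducible reversible Markov chain on a finite set $V$. Write $P$ for its transition matrix, $\pi$ for its stationary distribution, $q$ for the law of $X_1$, and $\lambda_1$ for the second largest eigenvalue of $P$. Fix $A\subset V$ with $p=\pi(A)\in(0,1)$, and let $S_l=\chi_A(X_1)+\dots+\chi_A(X_l)$. The ratio $S_l/l$ is the usual Monte Carlo estimate of $p$. We ask how large $\Pr[S_l\ge k]$ can be when only $p$ and a bound $\lambda_1\le\lambda$ are known.

For $\lambda\ge0$ and $1<\beta<1/p$, Kahale [11] proved that
$$\Pr[S_l\ge\beta pl]\le c_{\beta,p,\lambda}\Big(\sum_v q(v)^2/\pi(v)\Big)^{1/2}\alpha^l, \tag{1}$$
improving on Gillman [7]. The base $\alpha$ is optimal: it is the decay rate for the two-state chain with transition matrix
$$Q=\begin{pmatrix}a&1-a\\1-b&b\end{pmatrix},\qquad a=\lambda+(1-\lambda)p,\quad b=\lambda+(1-\lambda)(1-p).$$
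The closest later result is that of León and Perron [14], who obtained the bound $\alpha^l$ for a stationary start and all $[0,1]$-valued functions. Their comparison has been extended to general state spaces and non-reversible chains [16, 5, 10], and related bounds appear in [15, 18, 20]. These spectral bounds go through the moment generating function, which costs a factor of order $\sqrt l$ even for the chain $Q$. Exact asymptotics are known for a fixed chain [13], but they do not give an inequality valid for all chains at a given $l$. The comparisons of expander walks with two-state chains in [4, 8] have additive errors much larger than the probabilities in Eq. 1.

We show that $Q$ maximizes the tail probability itself. For $1\le k\le l$, let $U\sim\mathrm{Bin}(k-1,1-a)$ and $U'\sim\mathrm{Bin}(l-k,1-b)$ be independent, and put
$$\mathcal B(l,k,z)=\Pr[U'>U]+z\Pr[U'=U].$$
This is the tail for $Q$ when it starts in its first state with probability $z$. Our main result implies that
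$$\Pr\nolimits_\pi[S_l\ge k]\le \mathcal B(l,k,p)\qquad\text{for all } l \text{ and } pl+C\le k\le l, \tag{2}$$
where $C$ depends only on $p$ and $\lambda$. We also identify the cases of equality. The range covers normal, moderate and large deviations, and no assumption is made on the smallest eigenvalue.

The model for Eq. 2 is a theorem of Hoeffding [9]: among sums of $l$ independent indicators with mean $pl$, the binomial has the largest tail at every $k\ge pl+1$. For $p\neq1/2$ and large $l$ we prove Eq. 2 with $C=\frac12+\frac1{2(1-\lambda)}$, which is Hoeffding's value when $\lambda=0$. For independent bounded variables, the factors missing from exponential bounds were studied by Talagrand [21] and Bentkus [2].

We start from Kahale's comparison matrix and use standard tools: Nagaev's spectral method [17], perturbation theory [12], and saddle point estimates of the Bahadur–Rao type [1]. The difficulty is that a chain can be arbitrarily close to extremal, so that separate expansions of the two tails cannot order them. The new step is to measure the distance from extremality by one number $\delta$, and to expand the difference of the tails with every error term proportional to $\delta$.

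Section 2 sets up notation and Section 3 proves the main theorem. Section 4 treats arbitrary initial distributions and the explicit threshold, and gives an application to sampling. Section 5 shows that the threshold is optimal to within 1.

## 2 Preliminaries

We assume throughout that $\lambda_1\le\lambda<1$ and $a,b>0$. The last condition is automatic for $\lambda\geq0$, and it also allows some negative $\lambda$. Put $B=V\setminus A$, $\bar p=1-p$, $\lambda_+=\max(\lambda,0)$ and
$$\omega=\min(a,b,1-a,1-b).$$
For $\lambda\ge0$ we have $\omega=(1-\lambda)\min(p,\bar p)$. In all cases $\omega\le1/2$ and $p,\bar p,1-\lambda\ge\omega/2$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ lie between $\omega^{d_0}$ and $\omega^{-d_0}$ for some absolute constant $d_0$. They may change from line to line.

Let $\langle g,g'\rangle=\sum_v\pi(v)g(v)g'(v)$, extended bilinearly to complex functions. We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and for the operator norm. Let $f=\chi_A-p$, $\varphi=f/\sqrt{p\bar p}$, and $\mathcal E=\mathrm{span}(\mathbf 1,\varphi)=\mathrm{span}(\chi_A,\chi_B)$. Call $q$ *flat* if $q/\pi\in\mathcal E$. In particular $\pi$ is flat.

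As in [11], let $P^*=\lambda I+(1-\lambda)\mathbf 1\pi^T$. It preserves $\mathcal E$ and acts there as $Q$. The operator $M=P^*-P$ is self-adjoint, has spectrum in $[0,2]$, and annihilates $\mathbf 1$. Define $\delta=\langle\varphi,M\varphi\rangle$. Then
$$\|M\varphi\|^2\le2\delta,\qquad Mg=\langle\varphi,g\rangle M\varphi\quad(g\in\mathcal E). \tag{3}$$
Thus $\delta=0$ if and only if $Pf=\lambda f$. In that case $\chi_A(X_i)$ is itself a Markov chain with matrix $Q$. A star always marks a quantity formed from $P^*$ or $Q$, never an adjoint. The chain $Q$ satisfies our assumptions with $\delta=0$, so every lemma below applies to it.

The law of $S^*_l$ is classical [6]. We use the following form.

**Lemma 2.1** *If the chain $Q$ starts in $A$ with probability $z$, then $\Pr[S_l^*\ge k]=\mathcal B(l,k,z)$.*

**Proof** Generate the chain from two independent sequences of coins, which decide whether the $i$th visit to $A$, or to $B$, is followed by a switch. Let $U$ count the switches among the first $k-1$ coins for $A$, and $U'$ those among the first $l-k$ coins for $B$. The $k$th visit to $A$ is preceded by $U$ runs in $B$ if the chain starts in $A$, and by $U+1$ runs otherwise. These runs have total length at most $l-k$ exactly when $U'$ is at least their number. $\Box$

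**Lemma 2.2** *Let $\mathcal S=\frac12(I+P)(I-P)^{-1}$ on $\mathbf 1^\perp$, let $\mathcal S\mathbf 1=0$, and let $h=\mathcal Sf$. The logarithm of the Perron root of $e^{\theta f}P$ has Taylor series $\Lambda(\theta)=\sigma^2\theta^2/2+\kappa\theta^3+\cdots$, where*
$$\sigma^2=2\langle f,h\rangle,\qquad \kappa=\langle f,h^2\rangle-p\bar p(\bar p-p)/12 .$$
*If $J=\chi_B(X_1)+\chi_B(X_2)$ for the stationary chain, then $\mathrm{Var}J/4\le\sigma^2\le \mathrm{Var}J/(2(1-\lambda_1))$.*

**Proof** Let $Pg=e^{\Lambda-\theta f}g$ with $\langle\mathbf 1,g\rangle=1$, and put $z=(g+Pg)/2$. Then $(I-P)g=Fz$, where $F=2\tanh((\theta f-\Lambda)/2)$. Hence $\langle\mathbf 1,Fz\rangle=0$ and $z=\mathbf 1+\mathcal S(Fz)$. Up to terms of order $\theta^4$, this gives
$$0=\langle\mathbf 1,F\rangle+\langle F,\mathcal SF\rangle+\langle F,(\mathcal SF)^2\rangle=-\Lambda-\theta^3\langle\mathbf 1,f^3\rangle/12+\theta^2\langle f,h\rangle+\theta^3\langle f,h^2\rangle ,$$
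and $\langle\mathbf 1,f^3\rangle=p\bar p(\bar p-p)$. The last claim follows from $\langle f,(I+P)f\rangle=\mathrm{Var}J/2$. $\Box$

In the proofs it is convenient to start the chain at time 0, from a law with density $r\in\mathcal E$ with respect to $\pi$. Let $W$ be the number of visits to $B$ at times $1,\dots,l$. For an integer $m\ge0$, put
$$T=\Pr[W\le m],\qquad x=\bar pl-m,\qquad t=x/\sqrt l .$$
Let $D_w$ be multiplication by $\chi_A+w\chi_B$, and set $L_w=PD_w$ and $K_w=D_w^{1/2}PD_w^{1/2}$. Then $F_l(w):=\mathrm E[w^W]=\langle r,L_w^l\mathbf 1\rangle$, and
$$T=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{F_l(w)\,w^{-m}}{1-w}\,dy,\qquad w=ue^{iy}. \tag{4}$$
This holds for $0<u<1$, and also for $u=m=0$ with $0^0=1$. For $u\in[0,1]$, let $\rho(u)=\|K_u\|$ be the Perron root of $K_u$. Note that $\Lambda(\theta)=\log\rho(e^{-\theta})+\bar p\theta$. For $|w|\le1$ and $j\ge1$ we have $\|L_w^j\|\le\|K_w^{j-1}\|$, so Markov's inequality gives
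$$T\le\|r\|\,\rho(u)^{l-1}u^{-m}. \tag{5}$$

The eigenvalues $\mu(w),\nu(w)$ of $L_w^*$ on $\mathcal E$ are the roots of $\zeta^2-(a+bw)\zeta+\lambda w$, with $\mu>\nu$ on $[0,1]$. Thus
$$F_l^*=R^*\mu^l+(1-R^*)\nu^l,\qquad R^*=(F_1^*-\nu)/(\mu-\nu).$$

**Lemma 2.3** *On $[0,1]$ we have $\omega+\max(|\nu|,\lambda_+)\le\mu\le1$ and $R^*\ge\omega/2$. The function $\xi(u)=u\mu'(u)/\mu(u)$ satisfies $\xi(0)=0$, $\xi(1)=\bar p$ and $\xi'\asymp1$.*

**Proof** The quadratic is non-positive at $a$ and at $bu$, and non-negative at 1. So $\nu\le bu$ and $1\ge\mu\ge a\ge\lambda_++\omega$. If $\lambda\ge0$, the quadratic is non-positive at $\lambda$, so $0\le\nu\le\lambda$. If $\lambda<0$, then $\nu\le0$ and $\mu-|\nu|=a+bu\ge\omega$. Next, $F_1^*(u)$ is an average of $a+(1-a)u$ and $1-b+bu$, and both are at least $\nu+\omega$. Finally, differentiation gives
$$\xi=\frac12-\frac{a-bu}{2(\mu-\nu)},\qquad \xi'=\frac{(1-a)(1-b)(a+bu)}{(\mu-\nu)^3}.\qquad\Box$$

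We also use Berger's power inequality [3, 19]: an operator $K$ on a complex Hilbert space with numerical radius at most $\varrho$ satisfies $\|K^j\|\le2\varrho^j$ for all $j\geq 0$.

## 3 Proof of main result

**Theorem 3.1** *There is an absolute constant $d_1$ such that, for every flat initial distribution $q$ and all integers $l,k$ with $pl+\omega^{-d_1}\le k\le l$,*
$$\Pr[S_l\ge k]\le\mathcal B(l,k,q(A)).$$
*If $q(A)>0$, equality holds if and only if $Pf=\lambda f$.*

The proof uses five lemmas. The first makes Kahale's eigenvalue comparison quantitative. The second bounds the powers of $L_w$ for complex $w$. The third compares the two generating functions with an error proportional to $\delta$. The last two estimate the tails themselves.

**Lemma 3.2** *For $u\in[0,1]$ we have $\mu(u)-\rho(u)\asymp\delta(1-u)^2$, and the second largest eigenvalue of $K_u$ is at most $\lambda_+$. Consequently $\sigma^{*2}-\sigma^2\asymp\delta$.*

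**Proof** Write $D=D_u$. We have $K_u=K_u^*-D^{1/2}MD^{1/2}\le K^*_u$, and $K^*_u$ is $\lambda D$ plus an operator of rank one. So the second eigenvalues of both operators are at most $\lambda_+$, and $\mu$ is the largest eigenvalue of $K_u^*$.

Its unit eigenvector $\psi$ is a multiple of $(\mu-\lambda D)^{-1}D^{1/2}\mathbf 1$, by a factor $\asymp1$. Since
$$\frac1{\mu-\lambda}-\frac u{\mu-\lambda u}=\frac{\mu(1-u)}{(\mu-\lambda)(\mu-\lambda u)}\asymp1-u,$$
the number $e_0=\|M^{1/2}D^{1/2}\psi\|^2$ satisfies $e_0\asymp\delta(1-u)^2$. Testing $K_u$ on $\psi$ gives $\mu-\rho\le e_0$.

Conversely, let $g=z\psi+g'$ be a real unit vector with $g'\perp\psi$. Then
$$\mu-\langle g,K_ug\rangle\ge\omega\|g'\|^2+\|M^{1/2}D^{1/2}g\|^2,\qquad |z|\sqrt{e_0}\le\|M^{1/2}D^{1/2}g\|+\sqrt2\|g'\| .$$
Hence $e_0=z^2e_0+\|g'\|^2e_0\le C(\mu-\langle g,K_ug\rangle)$. The last claim follows by letting $u\to1$. $\Box$

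Call $u\in[0,1]$ *good* if $\delta(1-u)^2\le c_0$. The constant $c_0$ is small enough that $\rho(u)\ge\mu(u)-\omega/8$ for good $u$. Put $\sigma_u^2=(u\frac d{du})^2\log\rho(u)$. Thus $\sigma_1=\sigma$ and $\sigma_u^{*2}=u\xi'(u)\asymp u$.

**Lemma 3.3** *Let $u$ be good, $w=ue^{iy}$ and $|y|\le\pi$. For a suitable $c$, the number $\varrho=\rho(u)e^{-c\sigma_u^2y^2}$ satisfies $\varrho\ge\mu(u)-\omega/4$, and $\|L_w^j\|\le C\varrho^j$ for all $j\ge0$.*

**Proof** The case $u=0$ is immediate. For $u>0$, let $\psi$ be the positive unit Perron vector of $K_u$. The matrix $P_u(v,v')=K_u(v,v')\psi(v')/(\rho(u)\psi(v))$ is stochastic and reversible with respect to $\pi\psi^2$. By Lemma 3.2 its spectral gap $\gamma$ is at least $7\omega/8$. In this proof, norms, scalar products and $J$ refer to this chain.

Let $p_j=\Pr[J=j]$. Lemma 2.2 applied to $P_u$ gives $\sigma_u^2\le C\,\mathrm{Var}J\le C$. We have $\mathrm{Var}J\le p_0+p_2$, and the Poincaré inequality gives $\mathrm{Var}J\le4\mathrm{Var}\chi_B\le2p_1/\gamma$. Hence
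$$\min(p_1,\max(p_0,p_2))\ge c\sigma_u^2 .$$
Fix a real $\vartheta$, and let $n_j=1-|\cos(\vartheta+jy/2)|\ge\frac12\sin^2(\vartheta+jy/2)$. Then $n_j+n_{j+1}\ge\frac12(1-\cos(y/2))\ge y^2/20$. Therefore $\bar n:=\mathrm E[n_J]\ge c\sigma_u^2y^2$.

Put $J(v,v')=\chi_B(v)+\chi_B(v')$. The operator $K_w/\rho(u)$ is unitarily equivalent to the one with entries $P_u(v,v')e^{iyJ(v,v')/2}$. After multiplication by $e^{i\vartheta}$, its Hermitian part has entries $P_u(v,v')\cos(\vartheta+yJ(v,v')/2)$. Their absolute values are the entries of $P_u-N$, where $N(v,v')=P_u(v,v')n_{J(v,v')}$.

Let $g=\mathbf 1+g'$ be a non-negative unit vector. Then $1-\langle g,P_ug\rangle\ge\gamma\,\mathrm{Var}\,g\ge\gamma\|g'\|^2/2$. Since $\|N\|\le1$ and $\|N\mathbf 1\|^2\le\bar n$,
$$\langle g,Ng\rangle\ge\bar n-2\sqrt{\bar n}\,\|g'\|-\|g'\|^2\ge\bar n/2-3\|g'\|^2 .$$
Also $\langle g,Ng\rangle\ge\frac\gamma6\langle g,Ng\rangle$, because this quantity is non-negative. It follows that $\langle g,(P_u-N)g\rangle\le1-\gamma\bar n/12$. As $\vartheta$ is arbitrary, $K_w$ has numerical radius at most $\rho(u)(1-c\sigma_u^2y^2)$. Berger's inequality gives the bound on the powers. Decreasing $c$ gives the lower bound on $\varrho$. $\Box$

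**Lemma 3.4** *If $c_0$ and $\varepsilon$ are small enough constants, the following holds for every good $u$. Put $d=2$ if $r=\mathbf 1$, and $d=1$ otherwise.*

*(a) On the disc $|w-u|\le2\varepsilon$, the Perron root continues analytically to a simple eigenvalue $\rho(w)$ of $L_w$, with spectral projection $\Pi_w$. Let $R=\langle r,\Pi_w\mathbf 1\rangle$. The functions $\rho,\mu,R,R^*$ are analytic, are $O(1)$, and have real parts at least $c$. Moreover*
$$\rho-\mu=O(\delta|1-w|^2),\qquad R-R^*=O(\delta|1-w|^d),\qquad 1-R^*=O(|1-w|^d).$$

*(b) If $w=ue^{iy}$ and $|w-u|\le\varepsilon$, then $|\nu(w)|\le\varrho-\omega/2$ and*
$$F_l-F_l^*=R\rho^l-R^*\mu^l+O(\delta|1-w|^d\varrho^l).$$
*Also $\langle r',L_w^l\mathbf 1\rangle=O(\|r'\|\sqrt\delta\,\varrho^l)$ for every $r'\perp\mathcal E$.*

*(c) For all $w=ue^{iy}$ with $|y|\le\pi$, we have $F_l-F_l^*=O\big(\delta l^2\mu(u)^le^{-c\min(\sigma_u^2,u)ly^2}\big)$.*

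**Proof** Let $G(\zeta)=(\zeta-L_w)^{-1}$, and let $\mathcal D$ be the disc $|\zeta-\mu(u)|<\omega/2$. By Lemmas 2.3 and 3.2, $\mathcal D$ contains exactly one eigenvalue of $K_u$. Its boundary is at distance at least $\omega/4$ from 0 and from the spectrum of $K_u$. The identity
$$(\zeta-L_u)^{-1}=\zeta^{-1}\big(I+PD_u^{1/2}(\zeta-K_u)^{-1}D_u^{1/2}\big)$$
and a Neumann series show that $\|G\|\le C$ on $\partial\mathcal D$ whenever $|w-u|\le c$. So $\rho(w)$ and $\Pi_w$ are analytic and bounded there. By Lemma 2.3, the functions $\mu,\nu,R^*$ are analytic and bounded within distance $c$ of $[0,1]$. For small $\varepsilon$ we therefore have $|\mu(w)-\mu(u)|\le\omega/8$ and $|\nu(w)|\le\mu(u)-3\omega/4$. This gives the first claim of (b).

The resolvent identity gives $G-G^*=-G^*MD_wG^*+G^*MD_wGMD_wG^*$. Both $G^*$ and its transpose preserve $\mathcal E$. So by Eq. 3,
$$\langle r,(G-G^*)\mathbf 1\rangle=-g_1g_2\,\big(\delta-\langle M\varphi,D_wGM\varphi\rangle\big), \tag{6}$$
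where $g_1=\langle r,G^*\varphi\rangle$ and $g_2=\langle\varphi,D_wG^*\mathbf 1\rangle$.

Each $g_i$ is a linear combination of $(\zeta-\mu)^{-1}$ and $(\zeta-\nu)^{-1}$, with coefficients that are bounded analytic functions of $w$ near $[0,1]$. The coefficients of $g_2$ vanish at $w=1$, and so do those of $g_1$ if $r=\mathbf 1$. Hence $g_1g_2$ is a linear combination of the four functions
$$(\zeta-\mu)^{-j},\qquad(\zeta-\nu)^{-j},\qquad j=1,2, \tag{7}$$
with coefficients $O(|1-w|^d)$.

Integrate Eq. 6 around $\partial\mathcal D$ against $1$ and against $\zeta$. This shows that $R-R^*$ and $R\rho-R^*\mu$ are $O(\delta|1-w|^d)$. Since $\delta|1-w|\le\sqrt{2c_0}+4\varepsilon$, the lower bounds on the real parts follow from Lemma 2.3 when $c_0$ and $\varepsilon$ are small. Taking $r=\mathbf 1$ now gives the bound on $\rho-\mu$. Finally $1-R^*=(\mu-F_1^*)/(\mu-\nu)$ vanishes at $w=1$. It vanishes to second order if $r=\mathbf 1$, because then $F_1^*=p+\bar pw$ and $\mu'(1)=\bar p$. This proves (a).

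For (b), multiply Eq. 6 by $\zeta^l$. The sum of all residues is $F_l-F_l^*$, and the residues in $\mathcal D$ contribute $R\rho^l-R^*\mu^l$. By Eq. 3, it suffices to show that, for each function $g$ in Eq. 7, the residues of $\zeta^lg$ and of $\zeta^lgG$ outside $\mathcal D$ sum to $O(\varrho^l)$.

Write $G=\Pi_w/(\zeta-\rho)+G\Pi'$, where $\Pi'=I-\Pi_w$. The second term is analytic in $\mathcal D$, and is $O(1)$ there by the maximum principle. There are three kinds of terms.

- For $\zeta^lg$ and $\zeta^lg\,\Pi_w/(\zeta-\rho)$, the only possible pole outside $\mathcal D$ is $\nu$. The residue is $O(l|\nu|^{l-1})$.
- For $\zeta^l(\zeta-\mu)^{-j}G\Pi'$, the sum is $L_w^l\,(-(G\Pi')(\mu))^j$.
- For $\zeta^l(\zeta-\nu)^{-j}G\Pi'$, all poles lie outside $\mathcal D$. Expansion at infinity gives the sum $\sum_{i=0}^{l-j}(i+1)^{j-1}\nu^iL_w^{l-j-i}\Pi'$.

Each is $O(\varrho^l)$, by Lemma 3.3 and $|\nu|\le\varrho-\omega/2$.

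For $r'\perp\mathcal E$ we have $\langle r',G\mathbf 1\rangle=-g_2\langle r',GM\varphi\rangle$. Integration around $\partial\mathcal D$ gives $\langle r',\Pi_w\mathbf 1\rangle=O(\|r'\|\sqrt\delta)$. Lemma 3.3 gives $|\rho(w)|\le\varrho$, and the residues outside $\mathcal D$ are bounded as above. This proves (b).

For (c), omit the subscript $w$ and write
$$L^l-L^{*l}=-\sum_{i+j=l-1}L^{*i}MDL^{*j}+\sum_{i+j+j'=l-2}L^{*i}MDL^{j'}MDL^{*j}.$$
When paired with $r$ and $\mathbf 1$, each term gains a factor $O(\delta)$ by Eq. 3. Now apply Lemma 3.3 to $P$ and to $Q$. $\Box$

Part (a) and Cauchy's estimates give $\sigma_u^2=\sigma_u^{*2}+O(\delta u)$. Hence
$$\text{if }\delta\le c,\text{ then every }u\in[0,1]\text{ is good and }\sigma_u^2\ge cu. \tag{8}$$

Let $s=\sigma\sqrt l$, and let $\bar\Phi$ be the standard normal tail. The next lemma needs no lower bound on $\sigma$.

**Lemma 3.5** *(a) For $0\le\theta\le c$, we have $T\le C\exp(s^2\theta^2-\theta x)$.*

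*(b) For each $t'\ge1$ there are $C',C''$, polynomial in $t'$ and $1/\omega$, such that $C''\le x\le t's$ implies*
$$\bar\Phi\big((x+C')/s\big)\le T\le\bar\Phi\big((x-C')/s\big).$$

**Proof** Let $\theta$ be complex with $|\theta|\le c$. Then $e^{\Lambda(\theta)}=1+O(|\theta|)$ is an eigenvalue of $P+N$, where now
$$N(v,v')=P(v,v')\big(e^{\theta(f(v)+f(v'))/2}-1\big).$$
The operator $N$ is symmetric for $\langle\cdot,\cdot\rangle$ and has norm $O(|\theta|)$. In the stationary chain, $(f(X_1)+f(X_2))/2$ has mean 0 and variance at most $\sigma^2$, by Lemma 2.2. So $\langle\mathbf 1,N\mathbf 1\rangle$ and $\|N\mathbf 1\|^2$ are $O(\sigma^2)$.

The compression of $e^\Lambda-P-N$ to $\mathbf 1^\perp$ is $I-P+O(|\theta|)$, so its inverse has norm $O(1)$. The Schur complement formula gives $e^\Lambda-1=\langle\mathbf 1,N\mathbf 1\rangle+O(\|N\mathbf 1\|^2)=O(\sigma^2)$. By Cauchy's estimates, on a smaller disc,
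$$\Lambda(\theta)=\sigma^2\theta^2/2+O(\sigma^2|\theta|^3),\qquad\Lambda''(\theta)=\sigma^2(1+O(|\theta|)). \tag{9}$$
Now (a) follows from Eq. 5.

In (b), constants may depend polynomially on $t'$. Since $s\ge C''/t'$, we may assume that $s$ is large. In Eq. 4 take $w=e^{-\theta}$, where $\theta=z/s$ and $z=x/s+1+isy$. Then $u=|w|$ is good, and $\sigma_u^2\ge\sigma^2/2$. Put $e_1=e^{-x^2/(2s^2)}$. We have
$$|e^{z^2/2-zx/s}|=e_1e^{1/2-s^2y^2/2},\qquad \rho(u)^lu^{-m}=O(e_1).$$
For $|y|\le c$, Lemma 3.4 gives $F_l=\rho(w)^l+O(|\theta|\varrho^l)$. By Eq. 9, $|l\Lambda(\theta)-z^2/2|\le C|z|^3/s\le1+s^2y^2/4$ there. Since $1/(1-w)=1/\theta+O(1)$, the integrand in Eq. 4 equals
$$e^{z^2/2-zx/s}/\theta+O(e_1e^{-cs^2y^2}).$$
The remaining $y$ contribute $O(e_1e^{-cs^2})$, by Lemma 3.3. The integral of $e^{z^2/2-zx/s}/(2\pi iz)$ over the whole vertical line is $\bar\Phi(x/s)$. Thus $T=\bar\Phi(x/s)+O(e_1/s)$.

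If $C''$ is large enough in terms of $C'$, the normal density is at least $e_1/10$ within distance $C'/s$ of $x/s$. A suitable $C'$ therefore absorbs the error. $\Box$

For the rest of this section let $x>0$, and let $u\in[0,1)$ solve $\xi(u)=m/l$. By Lemma 2.3, $1-u\asymp x/l=t/\sqrt l$. Put
$$n=lu,\qquad \Gamma=\mu(u)^lu^{-m},\qquad\mathcal I=\{y\in[-\pi,\pi]:|ue^{iy}-u|\le\varepsilon\}.$$
Since $\xi$ is increasing, $\Gamma$ is the infimum of $\mu(w)^lw^{-m}$ over $0<w\le1$. For $y\in\mathcal I$ and $w=ue^{iy}$, let
$$\Psi(y)=R^*(w)\,(\mu(w)/\mu(u))^le^{-imy}.$$
If $y\notin\mathcal I$, then $u>\varepsilon/2$, $|y|>\varepsilon$ and $|1-w|\ge|u-w|>\varepsilon$. We will often use the bound $\int_{-\pi}^\pi(ny^2)^je^{-cny^2}dy=O((1+n)^{-1/2})$, valid for fixed $j\ge0$.

**Lemma 3.6** *Let $l\ge C$. Then*
$$|\Psi|\le Ce^{-cny^2},\qquad \mathrm{Im}\log\Psi=O(|y|+n|y|^3),\qquad\int_{\mathcal I}\Psi\,dy\asymp(1+n)^{-1/2}.$$
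*If also $t\ge C$, then $T^*\asymp\Gamma/\big((1-u)\sqrt{1+n}\big)$, and in particular $T^*\ge c\Gamma/t$.*

**Proof** The first bound is Lemma 3.3 for $Q$. The second follows from Taylor's formula,
$$\log(\Psi(y)/R^*(u))=-n\xi'(u)y^2/2+O(u|y|+n|y|^3).$$
Together they show that $\Psi$ differs from $R^*(u)e^{-n\xi'(u)y^2/2}$ by $O((|y|+n|y|^3)e^{-cny^2})$. This error has integral $O(1/n)$, which proves the third claim when $n$ exceeds a constant $n_1$.

If $n\le n_1$ and $l$ is large, then $\mathcal I=[-\pi,\pi]$ and $m\asymp n$. Expanding in $w-u$ gives
$$\Psi(y)=R^*(u)\,e^{m(e^{iy}-1-iy)}\big(1+O(n_1^2/l)\big).$$
The exponential has modulus at most 1, and its average over $y$ is $e^{-m}m^m/m!\asymp(1+m)^{-1/2}$. So the third claim holds here too.

By Eq. 4 and Lemma 3.3,
$$2\pi T^*/\Gamma=\int_{\mathcal I}\frac{\Psi}{1-w}\,dy+O(e^{-cl}).$$
We have $|(1-w)^{-1}-(1-u)^{-1}|\le u|y|/(1-u)^2\le C\sqrt n\,|y|/(t(1-u))$. So replacing $1-w$ by $1-u$ causes a relative error $O(1/t)$. $\Box$

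**Proof of Theorem 3.1** If $\delta=0$, equality holds by Lemma 2.1. Suppose $\delta>0$. We will show that
$$T<T^*\qquad\text{whenever } m\ge0\text{ and }x\ge C_0, \tag{10}$$
for a constant $C_0$. The theorem follows by conditioning on whether $X_1\in A$, since both conditional laws of $X_1$ are flat. If $X_1\in A$, apply Eq. 10 to the remaining $l-1$ steps with $m=l-k$. If $X_1\in B$, use $m=l-k-1$; when $k=l$, both conditional probabilities are 0.

We choose a small constant $c_1$, then a large constant $t_1$, and finally $C_0$. Note that $l\ge x\ge C_0$.

*Case 1: $\delta(1+t)\le c_1$.* Here Eq. 8 applies. On the disc of Lemma 3.4 define
$$Z=l\log(\mu/\rho)+\log(R^*/R),\qquad H=\frac Z{\delta(1-w)}.$$
By Lemma 3.4(a), $H=l(1-w)h_1+h_2$, where $h_1,h_2$ are analytic and $O(1)$. By Lemma 3.2, $h_1(u)\ge c$. Hence $H(u)\asymp x$ and $0<Z(u)\le C\delta t^2\le C\sqrt l$. On $|w-u|\le\varepsilon$, the first three derivatives of $H$ and $Z$ are $O(l)$. The constants in these bounds, and in those below, do not depend on $c_1$.

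In Eq. 4, use Lemma 3.4(b) on $\mathcal I$ and Lemma 3.4(c) off $\mathcal I$. Since $(\rho(u)/\mu(u))^l\asymp e^{-Z(u)}$,
$$\frac{2\pi(T^*-T)}{\delta\Gamma}=\int_{\mathcal I}\Psi\,\frac{1-e^{-Z}}{\delta(1-w)}\,dy+O\Big(\frac{e^{-Z(u)}}{\sqrt{1+n}}\Big)+O(l^2e^{-cl}).$$
The last error is absorbed by the one before it, because $Z(u)\le C\sqrt l$. Put $Y(y)=Z(w)-Z(u)$. The main term equals
$$\int_0^1e^{-\vartheta Z(u)}A_\vartheta\,d\vartheta,\qquad A_\vartheta=\int_{\mathcal I}\Psi He^{-\vartheta Y}dy,$$
and $A_\vartheta$ is real by conjugate symmetry. Since $e^{-\vartheta Z(u)}\ge e^{-Z(u)}$ and $x\ge C_0$, it suffices to prove that
$$A_\vartheta\ge cx/\sqrt{1+n}\qquad(0\le\vartheta\le1). \tag{11}$$

We have $Z'=\delta((1-w)H'-H)=O(\delta(x+l|w-u|))$. As $|w-u|\le u|y|$ and $xu\le t\sqrt n$, it follows that
$$|Y|\le Cc_1(\sqrt n\,|y|+ny^2).$$
For small $c_1$, Lemma 3.6 now gives
$$|\Psi|e^{|Y|}\le Ce^{-cny^2},\qquad\int_{\mathcal I}\Psi e^{-\vartheta Y}dy\ge c/\sqrt{1+n}.$$
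Next write
$$H(w)=H(u)+iuH'(u)y+O(ny^2).$$
The first term contributes at least $cx/\sqrt{1+n}$ to $A_\vartheta$, and the third contributes $O(1/\sqrt{1+n})$.

In the second term $uH'(u)=O(n)$, and by symmetry only the imaginary part of $\Psi e^{-\vartheta Y}$ contributes. The function $\mathrm{Im}\,Y$ is odd. Its first derivative at 0 is $O(\delta x)$ and its third derivative is $O(n)$. With Lemma 3.6, this gives
$$|\mathrm{Im}(\Psi e^{-\vartheta Y})|\le C\big((1+\delta x)|y|+n|y|^3\big)e^{-cny^2}.$$
So the second term contributes $O((1+\delta x)/\sqrt{1+n})$. Altogether $\sqrt{1+n}\,A_\vartheta\ge cx-C-Cc_1x$. This proves Eq. 11 for small $c_1$ and large $C_0$. We now fix $c_1$.

*Case 2: $\delta(1+t)>c_1$ and $t\ge t_1$.* Here $\delta t^2\ge c_1t/2$. By Eq. 5 and Lemma 3.2,
$$T\le C\Gamma e^{-c\delta t^2}\le C\Gamma e^{-ct}.$$
Lemma 3.6 gives $T^*\ge c\Gamma/t$. So $T<T^*$ if $t_1$ is large. We now fix $t_1$.

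*Case 3: $\delta(1+t)>c_1$ and $t<t_1$.* Here $\delta\ge c$, so $s\le(1-c)s^*$ by Lemma 3.2. Since $x/s^*\le C$, Lemma 3.5(b) for $Q$ gives
$$T^*\ge\bar\Phi((x+C)/s^*)\ge e^{-C_1}$$
for a constant $C_1$. Let $t_2$ be a constant that is large compared with $C_1$.

If $x>t_2s$, take $\theta=t_2/x$ in Lemma 3.5(a). This gives $T\le Ce^{1-t_2}<e^{-C_1}$. If $x\le t_2s$, Lemma 3.5(b) gives $T\le\bar\Phi((x-C')/s)$. For large $C_0$ we have $(x-C')/s>(x+C)/s^*$, so again $T<T^*$.

This proves Eq. 10. Each constant was chosen as a polynomial in $1/\omega$ and the earlier constants, or as the reciprocal of one. Hence $C_0+1\le\omega^{-d_1}$ for an absolute constant $d_1$. $\Box$

## 4 Other bounds

We first return to the setting of Eq. 1, where $q$ is arbitrary. Let
$$\alpha=\min_{0<u\le1}\mu(u)u^{\beta p-1}.$$
For $\lambda=\lambda_1\ge0$ this is the constant of [11], as the substitution $u=e^{-\theta}$ shows.

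**Theorem 4.1** *Fix $1<\beta<1/p$, and let $k=\lceil\beta pl\rceil$. For every initial distribution $q$ and every $l\ge l_0$,*
$$\Pr[S_l\ge\beta pl]\le\mathcal B(l,k,q(A))+C\Big(\sum_v\frac{q(v)^2}{\pi(v)}\Big)^{1/2}\frac{\alpha^l}{l},\qquad\text{and}\qquad\mathcal B(l,k,q(A))\asymp\frac{\alpha^l}{\sqrt l}.$$
*Here $l_0$ and the constants depend only on $\beta$, $p$ and $\lambda$.*

**Proof** Constants may now depend on $\beta$. After conditioning on whether $X_1\in A$, we deal with $l-1$ steps and $m=(1-\beta p)l+O(1)$. The saddle point $u$ stays away from 0 and 1. The logarithm of $\Gamma$ per step is a smooth function of $m/(l-1)$, so $\Gamma\asymp\alpha^l$. Lemma 3.6 gives the second claim.

The projection of $q/\pi$ on $\mathcal E$ is the density of a flat distribution with mass $q(A)$ on $A$. By Theorem 3.1, its contribution to the probability is at most $\mathcal B(l,k,q(A))$.

Split the rest of $q/\pi$ into its restrictions to $A$ and to $B$. Each is a function $r'\perp\mathcal E$ with $\|r'\|\le\|q/\pi\|$, and its contribution is given by Eq. 4 with $r'$ in place of $r$. If $\delta$ is small enough for Eq. 8, then Lemmas 3.2, 3.3 and 3.4(b) bound this contribution by
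$$C\|r'\|\,\Gamma\big(\sqrt\delta\,e^{-c\delta l}/\sqrt l+e^{-cl}\big)\le C\|r'\|\,\Gamma/l .$$
Otherwise, the argument for Eq. 5 applied to $|r'|$, together with Lemma 3.2, bounds it by $C\|r'\|\Gamma e^{-cl}$. $\Box$

Next we make the threshold in Theorem 3.1 explicit for long runs.

**Theorem 4.2** *There is an absolute constant $d_2$ with the following property. Suppose that the chain is stationary and that $\Pr[\chi_A(X_1)=\chi_A(X_2)]\ge\eta>0$. If $l\ge(\omega\eta)^{-d_2}$, then*
$$\Pr[S_l\ge k]\le\mathcal B(l,k,p)\qquad\text{for all integers } k \text{ with}\quad pl+\frac12+\frac1{2(1-\lambda)}\le k\le l .$$

If $p\ne1/2$, every stationary chain satisfies the hypothesis with $\eta=|1-2p|$. For any $p$, it holds if all eigenvalues of $P$ are at least $-1+2\eta$.

The proof rests on an Edgeworth expansion for the difference of the two tails. Take $r=\mathbf 1$ and $m=l-k$, so that $x=k-pl$. Put
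$$\hat x=x-1/2,\qquad\Delta=\hat x/\sigma+\kappa/\sigma^3 .$$

**Lemma 4.3** *If $\sigma>0$, then $T^*-T=(\Delta-\Delta^*)/\sqrt{2\pi l}+O(\delta/l)$. The constant is polynomial in $1/\omega$, $1/\sigma$ and $|x|$.*

**Proof** Since $F_l-F_l^*$ vanishes at $w=1$, Eq. 4 holds for the difference with $u=1$. Write $w=e^{-\theta}$ with $\theta=iy$. By Lemma 3.4, we may restrict to $|y|\le c$, drop the remainder in part (b), and replace $R$ by $R^*$, at a total cost $O(\delta/l)$. What remains is
$$T-T^*=\frac1{2\pi}\int_{|y|\le c}\big(e^{l\Lambda}-e^{l\Lambda^*}\big)\,\frac{R^*e^{-\theta\hat x}}{2\sinh(\theta/2)}\,dy+O(\delta/l).$$
The last factor is $g(\theta)/\theta$, where $g(\theta)=1-\theta\hat x+O(y^2)$.

For $0\le\vartheta\le1$, let $\Lambda_\vartheta=\Lambda^*+\vartheta(\Lambda-\Lambda^*)=v_\vartheta\theta^2/2+\kappa_\vartheta\theta^3+\cdots$. Then $v_\vartheta\ge\sigma^2$. By Lemma 3.4(a) and Cauchy's estimates, the first four derivatives of $\Lambda-\Lambda^*$ are $O(\delta)$. Consider
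$$e^{l\Lambda_\vartheta}g(\theta)-e^{-lv_\vartheta y^2/2}\big(1-\theta\hat x+l\kappa_\vartheta\theta^3\big).$$
By Taylor's formula, its derivative in $\vartheta$ is $O(\delta y^2(1+ly^2)^3e^{-cly^2})$. After division by $\theta$, this has integral $O(\delta/l)$.

So we may replace $e^{l\Lambda}g$ and $e^{l\Lambda^*}g$ by these approximations. Extending the integral of their difference to the real line also costs $O(\delta/l)$. The odd terms cancel, and
$$\frac1{2\pi}\int_{\mathbb R}e^{-l\sigma^2y^2/2}(-\hat x-l\kappa y^2)\,dy=-\frac{\Delta}{\sqrt{2\pi l}}.\qquad\Box$$

**Proof of Theorem 4.2** Constants may now depend polynomially on $1/\eta$. By Theorem 3.1, we may assume $x\le C$. We have $\Pr[J=1]\ge2p\bar p(1-\lambda)$ and $\Pr[J\ne1]\ge\eta$, so $\sigma\ge c$ by Lemma 2.2. By Lemma 4.3, it suffices to show that $\Delta-\Delta^*\ge c\delta$ when $\delta>0$.

Let $\tau=\sigma^2/(2p\bar p)$, so that $\tau^*=\frac1{1-\lambda}-\frac12$. In Lemma 2.2, write $h=\tau f+h'$ with $h'\perp\mathcal E$. Since $f^2\in\mathcal E$,
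$$\kappa=p\bar p(\bar p-p)(\tau^2-1/12)+\langle f,h'^2\rangle .$$
From $0\le\mathcal S\le\tau^*I$ we get $\|h\|^2\le\tau^*\langle f,h\rangle$. Hence
$$\langle f,h'^2\rangle\ge-p\|h'\|^2\ge-p^2\bar p\,\tau(\tau^*-\tau). \tag{12}$$
It follows that
$$\sqrt{2p\bar p}\,\Delta\ge\tau^{-1/2}\Big(\hat x-\frac{p\tau^*}2+\frac{\bar p\tau}2-\frac{\bar p-p}{24\tau}\Big),$$
with equality for the chain $Q$. Subtracting, we get
$$\frac{\sqrt{2p\bar p}\,(\Delta-\Delta^*)}{\tau^{-1/2}-(\tau^*)^{-1/2}}\ge\hat x-\frac{p\tau^*+\bar p\sqrt{\tau\tau^*}}2-\frac{\bar p-p}{24}\Big(\frac1\tau+\frac1{\sqrt{\tau\tau^*}}+\frac1{\tau^*}\Big). \tag{13}$$
The denominator is at least $c\delta$ by Lemma 3.2. The hypothesis on $k$ says that $\hat x\ge\tau^*/2+1/4$. So if $p\ge1/2$, the right side is at least $1/4$.

Suppose $p<1/2$. Since $\langle\chi_A,P\chi_A\rangle\ge0$, we have $\langle\varphi,P\varphi\rangle\ge-p/\bar p$. Jensen's inequality for the increasing convex function $(1+z)/(2(1-z))$ then gives $\tau\ge(\bar p-p)/2$. Also $(\bar p-p)/\tau^*=2-4a/(1+\lambda)\le2-2a$. So the last term subtracted in Eq. 13 is at most $1/4-a/12$, and the right side is at least $a/12$. $\Box$

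### 4.1 An application to sampling

Suppose that $p$ is estimated by $S_l/l$ from a stationary run, with tolerance $\varepsilon_0$, and that $\varepsilon_0l\ge\omega^{-d_1}$. The number $\omega$ does not change when $A$ and $B$ are exchanged, so Theorem 3.1 applies to both tails. Hence
$$\Pr\big[|S_l/l-p|\ge\varepsilon_0\big]\le\Pr\big[|S_l^*/l-p|\ge\varepsilon_0\big].$$
In this range, a run length achieves a given confidence for all reversible chains with the given $p$ and $\lambda$ if and only if it does so for $Q$. By Lemma 2.1, this can be decided from binomial probabilities.

## 5 Tightness of bounds

The chain $Q$ attains the bounds of Theorems 3.1 and 4.2, and the leading term of Theorem 4.1. It remains to examine the range of $k$. The next theorem shows that the threshold in Theorem 4.2 cannot be lowered by 1.

**Theorem 5.1** *Let $0<p<1$ and $0\le\lambda<1$. There is a reversible chain on three states, with positive transition probabilities, $\lambda_1=\lambda$ and $\pi(A)=p$, such that for all large $l$,*
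$$\Pr\nolimits_\pi[S_l\ge k]>\mathcal B(l,k,p)\qquad\text{for all integers } k \text{ with}\quad pl-1\le k\le pl-\frac12+\frac1{2(1-\lambda)} .$$

**Proof** Let $\pi=(p,\bar p/2,\bar p/2)$, $A=\{1\}$ and $\varphi'=(0,1,-1)/\sqrt{\bar p}$. Let $P$ have the orthonormal eigenvectors
$$\mathbf 1,\qquad\varphi\cos\vartheta+\varphi'\sin\vartheta,\qquad\varphi'\cos\vartheta-\varphi\sin\vartheta,$$
with eigenvalues $1,\lambda,\lambda_2$. For $\vartheta=\lambda_2=0$, its entries are $\pi(v')(1+\lambda\varphi(v)\varphi(v'))>0$. Fix $\lambda_2<0$ close to 0. Then for all small $\vartheta>0$, $P$ is a positive reversible stochastic matrix with $\lambda_1=\lambda$.

Put $\tau_0=(1+\lambda_2)/(2(1-\lambda_2))<1/2$. In the notation of the last proof,
$$\tau=\tau^*\cos^2\vartheta+\tau_0\sin^2\vartheta<\tau^*,\qquad\|h'\|^2=p\bar p(\tau-\tau_0)(\tau^*-\tau).$$
The function $h'$ is a multiple of $\varphi'$, so it is supported on $B$ and the first inequality in Eq. 12 is an equality. Substituting, we find that as $\vartheta\to0$ the left side of Eq. 13 tends, uniformly in $\hat x$, to
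$$\hat x-\frac{\tau^*}2-\frac{\bar p-p}{8\tau^*}+p\tau_0 .$$
In the stated range $\hat x\le\tau^*/2-3/4$. Since $\tau^*\ge1/2$, the limit is at most $-3/4+1/4+p/2<0$. So for a fixed small $\vartheta$, the difference $\Delta-\Delta^*$ is bounded above by a negative constant throughout the range. Lemma 4.3 gives $T>T^*$ for large $l$. $\Box$

## 6 Conclusion

For a flat start, the two-state chain has the largest tail among all reversible chains with given $p$ and $\lambda$, as soon as $k$ exceeds $pl$ by a constant depending on these two parameters. By Theorem 5.1, this constant must grow at least linearly in $1/(1-\lambda)$. Our upper bound for all $l$ is polynomial in $1/\omega$, and we have not computed its degree. We do not know whether the threshold of Theorem 4.2 is valid for every $l$, or for nearly alternating chains with $p=1/2$. Reversibility is used in an essential way in Lemma 3.3, and we leave the non-reversible case open.

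## References

[1] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 31:1015–1027, 1960.

[2] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.*, 32:1650–1673, 2004.

[3] C. A. Berger. A strange dilation theorem. *Notices Amer. Math. Soc.*, 12:590, 1965.

[4] R. Chiclana and Y. Peres. A local central limit theorem for random walks on expander graphs. arXiv:2212.00958, 2022.

[5] J. Fan, B. Jiang, and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.*, 22:1–35, 2021.

[6] K. R. Gabriel. The distribution of the number of successes in a sequence of dependent trials. *Biometrika*, 46:454–460, 1959.

[7] D. Gillman. A Chernoff bound for random walks on expander graphs. In *Proc. 34th Annual Symposium on Foundations of Computer Science*, pages 680–691, 1993.

[8] L. Golowich. A new Berry–Esseen theorem for expander walks. arXiv:2212.08134, 2022.

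[9] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27:713–721, 1956.

[10] O. Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098, 2026.

[11] N. Kahale. Large deviation bounds for Markov chains. *Combin. Probab. Comput.*, 6:465–474, 1997.

[12] T. Kato. *Perturbation Theory for Linear Operators*. Springer-Verlag, 1966.

[13] I. Kontoyiannis and S. P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. *Ann. Appl. Probab.*, 13:304–362, 2003.

[14] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*, 14:958–970, 2004.

[15] P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 8:849–867, 1998.

[16] B. Miasojedow. Hoeffding's inequalities for geometrically ergodic Markov chains on general state space. *Statist. Probab. Lett.*, 87:115–120, 2014.

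[17] S. V. Nagaev. Some limit theorems for stationary Markov chains. *Theory Probab. Appl.*, 2:378–406, 1957.

[18] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 20(79):1–32, 2015.

[19] C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.*, 13:289–291, 1966.

[20] S. Rao and O. Regev. A sharp tail bound for the expander random sampler. arXiv:1703.10205, 2017.

[21] M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 31:689–702, 1995.
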